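# The exact cost of arm-dependent delays in stochastic bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the bandit model of Manegueu, Vernade, Carpentier and Valko, rewards arrive after arm-dependent delays with tails at most $d^{-\alpha}$, and a pending reward looks like a zero. For every number of arms $K$ and every $\alpha\ne1/2$, we characterize the minimax regret over $T$ rounds up to a factor $1+o(1)$. For $\alpha<1/2$ it is $V_K(\alpha)T^{1-\alpha}$, where $V_K(\alpha)$ is given by a variational formula. This constant equals $1-1/K$ if and only if $K\le1+1/\alpha$, and it tends to $1/(1-\alpha)$ at a logarithmic speed that we compute. For $\alpha>1/2$, delays cost nothing to first order. We also show that adapting to an unknown $\alpha<1/2$ costs a factor of exactly $2$ with two arms, and nothing to first order with many arms.

## 1 Introduction

A seller who shows an advertisement hears back only if a purchase follows, possibly much later. If the waiting time depends on the product, a good but slow product can look worse than a mediocre fast one. More samples do not remove this ambiguity, so the seller must decide how to spread the traffic while waiting.

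Manegueu et al. (2020) formalized this problem for delays with tail index $\alpha$. For $\alpha\le1/2$, their algorithm PatientBandits has regret at most
$$2\cdot64^{1-\alpha}(K\log 2T)^{\alpha}\,T^{1-\alpha}+2K,$$
and their lower bound is $T^{1-\alpha}/8$. For $\alpha>1/2$ their upper bound is $O(\sqrt{KT\log T})$. We go beyond orders of magnitude and ask for the minimax regret itself.

**Contributions.**

- For $\alpha<1/2$, the minimax regret is $(V_K(\alpha)+o(1))T^{1-\alpha}$ whenever $K\log T=o(T^{1-2\alpha})$ (Theorem 1).
- The constant has a *phase transition*: $V_K(\alpha)=1-1/K$ exactly when $K\le1+1/\alpha$. For large $K$,
$$V_K(\alpha)=\frac1{1-\alpha}-\frac{4\alpha+o(1)}{(1-\alpha)^2\log K}$$
(Theorem 2). Simple index rules attain both expressions.
- For $\alpha>1/2$, the minimax regret is asymptotically *equal* to that of bandits without delays, although the delays may have infinite mean (Theorem 3).
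- With few arms, the sharp constant *requires knowing $\alpha$*. We find the exact price of adaptation for $K=2$ and for $K\to\infty$ (Theorems 4 and 5).

## 2 Bandits with partially observed delays

Let $2\le K\le T$. Arm $i\in[K]$ has a reward distribution on $[0,1]$ with mean $\mu_i$, and a delay distribution on $\{0,1,\dots\}$ with CDF $\tau_i$. Pulling arm $I_t$ at round $t$ draws a reward $C_t$ and a delay $D_t$ from that arm, independently of each other and of the past. Before choosing $I_t$, the learner has seen only
$$C_s\mathbf 1\{D_s\le u\},\qquad s<t,\quad 1\le u\le t-s .$$
With $\mu^\star=\max_i\mu_i$ and $\Delta_i=\mu^\star-\mu_i$, the regret is $\bar R_T=\mathbb E\sum_{t\le T}\Delta_{I_t}$.

**Assumption 1** (Manegueu et al., 2020). For all $i$ and all $d\ge1$, $\;1-\tau_i(d)\le d^{-\alpha}$.

Let $R_T^*(K,\alpha)$ be the infimum, over randomized algorithms, of the worst-case regret under Assumption 1. Let $R_T^\circ(K)$ be the same quantity when all delays are zero. We put $L=2\log(2T)$. The letter $c$ denotes an absolute constant, and $\lesssim$ hides one.

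**The constant $V_K(\alpha)$.** Let $\alpha<1/2$. An *admissible model* is a finite probability space without null points, together with a random vector $\theta\in\mathbb R^K$ and a filtration $(\mathcal F_x)_{0<x\le1}$. We require that on every atom of $\mathcal F_x$, each coordinate $\theta_i$ varies by at most $x^{-\alpha}$. Define
$$\Gamma(x)=\mathbb E\Big[\max_i\theta_i-\max_i\mathbb E[\theta_i\mid\mathcal F_x]\Big],\qquad V_K(\alpha)=\sup\int_0^1\Gamma(x)\,dx,\tag{1}$$
where the supremum is over admissible models.

Since $\Gamma(x)\le x^{-\alpha}$, we have $V_K(\alpha)\le1/(1-\alpha)\le2$. Duplicating a coordinate leaves $\Gamma$ unchanged, so $V_K$ is nondecreasing in $K$.

## 3 Related work

**Bandits with reported zeros.** Joulani et al. (2013) run an undelayed algorithm through queues, a device we use for Theorem 3. Lancewicki et al. (2021) show that round-robin elimination avoids paying the delay once per arm. Under reward-dependent delays, their additive cost is $\log K$ times a delay quantile. Our first phase adapts their method, and we claim no novelty for it or for the order of magnitude that it yields.

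Han (2026) removes the dependence on the optimal arm's quantile. He also proves a lower bound in which randomly labelled arms are revealed scale by scale, and our model in Appendix D is of that kind. The general bounds in these works hold up to constant or logarithmic factors.

**Bandits with partially observed delays.** Vernade et al. (2017) treat a known delay law shared by all arms. Manegueu et al. (2020) is the closest work. Their two indistinguishable instances are the starting point of Theorem 4. We know of no earlier sharp minimax constant in their model.

**Decisions under interval uncertainty.** Manski (2007) and Stoye (2007) study a single minimax-regret decision among treatments whose means lie in known intervals. Our second phase is a sequential version with shrinking intervals. Water-filling and nested worst-case instances come from online matching (Karp et al., 1990; Kalyanasundaram and Pruhs, 2000; see also Banerjee et al., 2026).

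## 4 The HedgedBandits algorithm

The algorithm collects all the samples it needs in a short first phase. It then watches these samples mature and hedges among the arms that may still be best. Let $\hat\mu_i(k,d)$ be the average of $C\mathbf 1\{D\le d\}$ over the first $k$ pulls of arm $i$. It is observable once these pulls are $d$ rounds old.

**Screening.** Fix $n=2^J\ge2$ with $4Kn\le T$, and put
$$w_\ell=\sqrt{L/2^\ell},\qquad \gamma_\ell=(2^\ell K)^{-\alpha}+2w_\ell .$$
Start with $A=[K]$. In epoch $\ell=1,\dots,J$, play the arms of $A$ in turn for $2^{\ell+1}K$ rounds. Then remove every arm $i$ with
$$\hat\mu_i(2^\ell,2^\ell K)<\max_{j\in A}\hat\mu_j(2^\ell,2^\ell K)-\gamma_\ell .$$
These estimates are observable, because each active arm gets at least $2^\ell$ pulls in the first half of the epoch. Screening lasts $T_0<4Kn$ rounds.

**The interval game.** Let $\alpha<1/2$, $B\ge1$ and $e_s=Bs^{-\alpha}$. An adversary fixes $\mu\in[0,1]^A$ and vectors $\underline\mu(1),\dots,\underline\mu(T)$ with
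$$\underline\mu_i(s)\le\mu_i\le\underline\mu_i(s)+e_s.\tag{2}$$
At step $s$ the learner sees $\underline\mu(s)$, picks $i\in A$, and incurs regret $\max_{j\in A}\mu_j-\mu_i$.

Two of our rules for this game use *water-filling*, with an increasing function $f$ and a weight $\eta>0$. They first make the intervals nested. Set $m(1)=\underline\mu(1)$, and let $m_i(s)$ be the projection of $\underline\mu_i(s)$ onto
$$[\,m_i(s-1),\ m_i(s-1)+e_{s-1}-e_s\,].$$
The arm at step $s$ is drawn from a distribution $q(s)$. Writing $N(s)=\sum_{u\le s}q(u)$ and $p(s)=N(s)/s$, we choose $q(s)$ to be supported on the maximizers of the index
$$y_i(s)=s\,m_i(s)-\eta f(p_i(s)).\tag{3}$$
Although $p(s)$ depends on $q(s)$, such a choice exists. It is the optimality condition for maximizing the concave function
$$q\mapsto\sum_i\int_0^{q_i}\Big[s\,m_i(s)-\eta f\Big(\frac{N_i(s-1)+u}{s}\Big)\Big]du$$
over the simplex. It can be computed by a one-dimensional search for the common index level.

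Define $G(a)=a/16$ for $0\le a\le4$ and $G(a)=(1-a^{-1/2})^2$ for $a\ge4$. This function increases from $0$ to $1$. Let
$$U_K(\alpha)=\min_{\lambda>0}\Big\{1-\lambda+\lambda\log(K\lambda)+\frac{\lambda}{1-\alpha}\int_0^{\alpha/\lambda}G(a)\,da\Big\}.\tag{4}$$
The expression in braces tends to $1/(1-\alpha)$ as $\lambda\to0$, is smaller at $\lambda=1/K$, and diverges as $\lambda\to\infty$. So the minimum is attained and is below $2$.

| Rule | Definition | Value $v$ |
|---|---|---|
| Linear, for $K\le1+1/\alpha$ | $f(p)=p$, $\eta=BT^{1-\alpha}$ | $1-1/K$ |
| Logarithmic | $f=\log$, $\eta=\lambda BT^{1-\alpha}$, with $\lambda$ optimal in (4) | $U_K(\alpha)$ |
| Exact | optimal strategy in a finite game (Appendix B) | $V_K(\alpha)$ |

**Proposition 1.** *In the interval game with at most $K$ arms, each rule has expected regret at most $B(vT^{1-\alpha}+3)$.*

> **Algorithm 1: HedgedBandits**
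>
> **Input:** $\alpha<1/2$, $T$, $K$, and a rule.
>
> 1. Let $\rho=KL/T^{1-2\alpha}$, and let $n=2^J$ be the largest power of two with $Kn\le\sqrt\rho\,T$.
> 2. Run screening.
> 3. At round $T_0+s$, play step $s$ of the rule on the surviving arms, with $\underline\mu_i(s)=\hat\mu_i(n,s)-w_J$ and $B=1+2w_JT^\alpha$.

## 5 Analysis of HedgedBandits

We start with matching upper and lower bounds. All proofs are in the appendices.

**Theorem 1.** *Let $0<\alpha<1/2$ and $\rho=KL/T^{1-2\alpha}$.*

*(a) If $\rho\le1/16$ and Assumption 1 holds, HedgedBandits with a rule of value $v$ satisfies*
$$\bar R_T\le(v+c\rho^{1/4})\,T^{1-\alpha}.$$

*(b) As $T\to\infty$, $\;R_T^*(K,\alpha)\ge(V_K(\alpha)-o(1))T^{1-\alpha}$ uniformly in $K$.*

*Consequently, whenever $K\log T=o(T^{1-2\alpha})$,*
$$R_T^*(K,\alpha)=\big(V_K(\alpha)+o(1)\big)\,T^{1-\alpha}.$$

The next theorem evaluates the constant.

**Theorem 2.** *Let $0<\alpha<1/2$.*

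*(a) We have $1-1/K\le V_K(\alpha)\le U_K(\alpha)$. Moreover, $V_K(\alpha)=1-1/K$ if and only if $K\le1+1/\alpha$.*

*(b) As $K\to\infty$, both $V_K(\alpha)$ and $U_K(\alpha)$ equal*
$$\frac1{1-\alpha}-\frac{4\alpha}{(1-\alpha)^2\log K}+O_\alpha\Big(\frac{\log\log K}{\log^2K}\Big).$$

In particular, for every $\alpha<1/2$ the minimax regret is asymptotic to $\frac12T^{1-\alpha}$ with two arms and to $\frac23T^{1-\alpha}$ with three.

For lighter tails, we follow screening by a simulation of an undelayed algorithm.

**Theorem 3.** *Let $\alpha>1/2$ and $T/K\ge8^{(2\alpha+1)/(2\alpha-1)}$. Then*
$$R_T^\circ(K)\le R_T^*(K,\alpha)\le R_T^\circ(K)+cK\sqrt L\,(T/K)^{1/(2\alpha+1)}.$$

It is known that $R_T^\circ(K)\gtrsim\sqrt{KT}$ for $2\le K\le T$ (Auer et al., 2002). Hence $R_T^*/R_T^\circ\to1$ whenever $K\le T^{1-\varepsilon}$ for a fixed $\varepsilon>0$.

## 6 Adaptation to $\alpha$

### 6.1 With few arms, the sharp constant cannot be attained adaptively

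**Theorem 4.** *Let $\alpha>0$. Suppose an algorithm has worst-case regret $rT^{1-\alpha}$ under Assumption 1, and worst-case regret $r_0T^{1-\alpha}$ on instances without delays. Then*
$$r\ge1-\frac1K\qquad\text{and}\qquad\sqrt r+\sqrt{\frac{r_0}{K-1}}\ge1 .$$

Fix $\alpha<1/2$. An algorithm with the optimal order of regret for some larger tail index has $r_0\to0$, and therefore $r\ge1-o(1)$. For $K\le1+1/\alpha$, it loses a factor of at least $K/(K-1)$ against the minimax regret.

Theorem 5 of Manegueu et al. (2020) aims at a conclusion of this type. It concerns algorithms with $r<1/8$, however, and the first inequality shows that there are none.

### 6.2 An algorithm that does not use $\alpha$

We replace screening by inverse-gap sampling (Abe and Long, 1999), re-estimating the gaps in each epoch as in Gupta et al. (2019). The second phase is greedy.

> **Algorithm 2: Adapt-Greedy**
>
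> Let $n=2^J$ be the largest power of two with $Kn\le T/(4L)$. Set $\hat\Delta_i^0=0$ for all $i$.
>
> For $\ell=1,\dots,J$:
> 1. Pull each arm $n_{\ell,i}=\lceil2^\ell w_\ell/(w_\ell+\hat\Delta_i^{\ell-1})\rceil$ times.
> 2. Pull an arm with $\hat\Delta_i^{\ell-1}=0$ for $2^\ell K$ rounds.
> 3. Set $\hat\Delta_i^\ell=\max_j\hat\mu_j(n_{\ell,j},2^\ell K)-\hat\mu_i(n_{\ell,i},2^\ell K)$.
>
> In the $s$-th remaining round, pull an arm maximizing $\hat\mu_i(n_{J,i},s)$.

**Theorem 5.** *Suppose Assumption 1 holds for some $\alpha\in(0,1/2)$, that $K\le T^{1-2\alpha}/L^4$, and that $T$ exceeds an absolute constant. Then Adapt-Greedy satisfies*
$$\bar R_T\le(1+cL^{-1/4})\,\frac{T^{1-\alpha}}{1-\alpha}.$$
*If $K=2$, it satisfies $\bar R_T\le(1+cL^{-1/4})\,T^{1-\alpha}$.*

With two arms, the best adaptive constant is therefore $1$, against $1/2$ when $\alpha$ is known. If $K\to\infty$ within the stated range, Adapt-Greedy is asymptotically minimax.

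## 7 Discussion

**The phase transition.** An adversary can hide a gap of $T^{-\alpha}$ until the end, which costs the learner $(1-1/K)T^{1-\alpha}$. It can also give one arm a larger gap, but that arm is then exposed earlier. This pays exactly when $\alpha(K-1)>1$. With many arms, exposing them gradually keeps the regret of round $t$ close to $t^{-\alpha}$.

**What is not settled.** For finite $K>1+1/\alpha$, we have formula (1) and explicit bounds, but no closed form. For example, $0.9<V_{10}(0.3)<0.935$, by taking $\lambda=0.128$ in (4). The exact rule solves an exponentially large game, whereas the two index rules are efficient. We do not determine the constant at $\alpha=1/2$, or for $\alpha<1/2$ with $K\log T\gtrsim T^{1-2\alpha}$. Our error terms are not optimized.

## 8 Conclusion

For $\alpha<1/2$, the leading term of the minimax regret comes from a noiseless game with shrinking intervals. For $\alpha>1/2$, it comes from sampling noise alone. A natural next question is whether the ranking models of Appendix D attain the supremum in (1) for every $K$.

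## References

- N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- S. Banerjee, R. Deo-Campo Vuong and R. Kleinberg. Water-filling is universally minimax optimal. arXiv:2603.26893, 2026.
- A. Gupta, T. Koren and K. Talwar. Better algorithms for stochastic bandits with adversarial corruptions. COLT, 2019.
- Z. Han. Regret without optimal-arm feedback under reward-dependent delays. arXiv:2611.11494, 2026.
- P. Joulani, A. György and C. Szepesvári. Online learning under delayed feedback. ICML, 2013.
- B. Kalyanasundaram and K. Pruhs. An optimal deterministic algorithm for online b-matching. *Theoret. Comput. Sci.*, 2000.
- R. Karp, U. Vazirani and V. Vazirani. An optimal algorithm for on-line bipartite matching. STOC, 1990.
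- T. Lancewicki, S. Segal, T. Koren and Y. Mansour. Stochastic multi-armed bandits with unrestricted delay distributions. ICML, 2021.
- A. G. Manegueu, C. Vernade, A. Carpentier and M. Valko. Stochastic bandits with arm-dependent delays. ICML, 2020.
- C. Manski. Minimax-regret treatment choice with missing outcome data. *J. Econometrics*, 2007.
- J. Stoye. Minimax regret treatment choice with incomplete data and many treatments. *Econometric Theory*, 2007.
- C. Vernade, O. Cappé and V. Perchet. Stochastic bandit models for delayed conversions. UAI, 2017.

## A Analysis of screening

**Step 1: the favorable event.** For each arm, draw in advance $T$ independent reward–delay pairs, to be used in order during the first phase. This defines $\hat\mu_i(k,d)$ for all $k,d\le T$. The second phase uses separate independent draws.

Let $\xi$ be the event that $|\hat\mu_i(k,d)-\mu_i\tau_i(d)|\le\sqrt{L/k}$ for all $i$ and all $1\le k,d\le T$. Hoeffding's inequality gives $\mathbb P(\xi^c)\le2KT^2e^{-2L}\le1/T$. So $\xi^c$ contributes at most $1$ to the regret. On $\xi$,
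$$\mu_i-d^{-\alpha}-\sqrt{L/k}\ \le\ \hat\mu_i(k,d)\ \le\ \mu_i+\sqrt{L/k}.\tag{5}$$

**Step 2: the cost of screening.**

**Lemma 1.** *On $\xi$, all optimal arms survive, every survivor has gap at most $2\gamma_J$, and the regret of screening is $\lesssim Kn\gamma_J$.*

*Proof.* By (5), in epoch $\ell$ the estimate of an arm $i$ exceeds that of an optimal arm by at most $\gamma_\ell-\Delta_i$. Hence optimal arms stay, and arms with $\Delta_i>2\gamma_\ell$ are removed. Since $\gamma_0\ge1$, every epoch $\ell\ge1$ costs at most $2^{\ell+2}K\gamma_{\ell-1}$.

If $\alpha\le1/2$, then $\gamma_{\ell-1}\le\sqrt2\,\gamma_\ell$. If $\alpha>1/2$, then $2w_\ell\le\gamma_\ell\le3w_\ell$. In both cases, summing a geometric series gives the claim. ∎

## B Proof of Proposition 1

Let $\star$ be a best arm of $A$.

**Step 1: nested intervals.** For all $i$ and $s$, we have
$$m_i(s)\le\mu_i\le m_i(s)+e_s,\qquad 0\le m_i(s)-m_i(s-1)\le e_{s-1}-e_s\quad(s\ge2).\tag{6}$$
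The second statement holds by construction. The first follows by induction. The interval onto which we project meets $[\mu_i-e_s,\mu_i]$. The latter interval contains $\underline\mu_i(s)$, so it also contains the projection.

We will also use, for $s\ge2$,
$$e_{s-1}-e_s=\alpha B\int_{s-1}^s u^{1-\alpha}\,\frac{du}{u^2}\le\frac{\alpha Bs^{1-\alpha}}{s(s-1)}.\tag{7}$$

The vectors $q(s)$ are deterministic given the adversary's choice. By (6), the expected regret of either water-filling rule is at most
$$\sum_iN_i(T)\big(m_\star(T)-m_i(T)\big)+BT^{1-\alpha}\big(1-p_\star(T)\big).\tag{8}$$

**Step 2: the linear rule.** For nonempty $S\subseteq A$, let $\bar m_S$ and $\bar p_S$ denote averages over $S$. Define
$$\Theta_S(s)=\sum_{j\in A\setminus S}N_j(s)\big(\bar m_S(s)-m_j(s)\big)-\eta\,\bar p_S(s).$$
We show that $\max_S\Theta_S(s)\le-\eta/K$ for all $s\le T$.

*Some maximizer contains the support of $q(s)$.* Fix $s$ and $S$, and let $i\notin S$ maximize the index (3). Put
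$$k=|S|,\qquad\delta=\bar p_S-p_i,\qquad z=s(\bar m_S-m_i),\qquad P=\sum_{j\notin S}p_j .$$
The index of $i$ is at least the average index over $S$, so $z\le\eta\delta$. Also $kp_i+P=1-k\delta$, and this number is nonnegative.

Adding $i$ to $S$ decreases $s\bar m_S$ by $z/(k+1)$ and $\bar p_S$ by $\delta/(k+1)$. Therefore
$$\Theta_{S\cup\{i\}}-\Theta_S=-p_iz-\frac{(P-p_i)z}{k+1}+\frac{\eta\delta}{k+1}=\frac{\eta\delta-(1-k\delta)z}{k+1}\ge\frac{\eta k\delta^2}{k+1}\ge0 .$$
Adding the arms of the support one at a time proves the assertion.

*Induction on $s$.* Let $S$ be such a maximizer at step $s$, and let $k=|S|$. If $s=1$ or $S=A$, all the mass of $N(s)$ lies in $S$. Then $\Theta_S(s)=-\eta/k\le-\eta/K$.

Otherwise $k\le K-1\le1/\alpha$, and $N_j(s)=N_j(s-1)$ for all $j\notin S$. With $Q=\sum_{j\notin S}N_j(s)$, we have $\bar p_S(u)=(1-Q/u)/k$ for $u\in\{s-1,s\}$. By (6) and (7),
$$\Theta_S(s)-\Theta_S(s-1)\le Q(e_{s-1}-e_s)-\frac{\eta Q}{k\,s(s-1)}\le\frac{\eta Q}{s(s-1)}\Big(\alpha-\frac1k\Big)\le0 .$$
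This completes the induction.

Finally, (8) equals $\Theta_{\{\star\}}(T)+\eta$, which is at most $(1-1/K)BT^{1-\alpha}$.

**Step 3: an inequality for the logarithmic rule.** Let $p,q$ be distributions with $p>0$. Put $\nu=\sum_i(q_i-p_i)_+$ and $\chi^2=\sum_i(q_i-p_i)^2/p_i$. We claim that
$$a\nu-\chi^2\le aG(a)\qquad\text{for all }a>0.\tag{9}$$
We may assume $\nu>0$. Let $x=\sum_{i:q_i>p_i}p_i$, so that $0<x\le1-\nu$. By Cauchy–Schwarz,
$$\chi^2\ge\frac{\nu^2}x+\frac{\nu^2}{1-x}=\frac{\nu^2}{x(1-x)}\ge4\nu^2 .$$

- If $a\le4$, use $a\nu-4\nu^2\le a^2/16$.
- If $a\ge4$ and $\nu\le1/2$, then $a\nu-4\nu^2\le a/2-1\le(\sqrt a-1)^2$.
- If $a\ge4$ and $\nu\ge1/2$, then $x(1-x)\le\nu(1-\nu)$. Hence $a\nu-\chi^2\le a+1-a(1-\nu)-\frac1{1-\nu}\le(\sqrt a-1)^2$.

**Step 4: the logarithmic rule.** Here $q_i(1)>0$ for all $i$, so $p(s)>0$ throughout. Define
$$\Phi(s)=\max_iy_i(s)-\langle N(s),m(s)\rangle .$$
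At the first step, $\Phi(1)=-\eta\sum_iq_i(1)\log q_i(1)\le\eta\log K$.

For $s\ge2$, write $q=q(s)$ and $p=p(s)$. We have $\max_iy_i(s)=\langle q,y(s)\rangle$ and $\max_iy_i(s-1)\ge\langle q,y(s-1)\rangle$. Together with $(s-1)q-N(s-1)=s(q-p)$, this gives
$$\Phi(s)-\Phi(s-1)\le s\,\langle q-p,\ m(s)-m(s-1)\rangle+\eta\sum_iq_i\log\frac{p_i(s-1)}{p_i}.$$

Let $a_s=(\alpha/\lambda)(s/T)^{1-\alpha}$. By (6) and (7), the first term is at most $\eta a_s\nu/(s-1)$. For the second term, note that
$$\frac{p_i(s-1)}{p_i}=1+\frac{p_i-q_i}{(s-1)p_i}.$$
Since $\log(1+u)\le u$, that term is at most $-\eta\chi^2/(s-1)$. Now (9) yields
$$\Phi(s)-\Phi(s-1)\le\alpha B\,\frac{s^{1-\alpha}}{s-1}\,G(a_s)\le\alpha B\Big[s^{-\alpha}G(a_{s-1})+G(a_s)-G(a_{s-1})+2s^{-1-\alpha}\Big].$$

Sum over $2\le s\le T$, using $s^{-\alpha}G(a_{s-1})\le\int_{s-1}^su^{-\alpha}G(a_u)\,du$. After the substitution $a=a_u$, we obtain
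$$\Phi(T)\le\eta\log K+\frac{\eta}{1-\alpha}\int_0^{\alpha/\lambda}G(a)\,da+3B .$$
The quantity (8) is at most
$$\Phi(T)+BT^{1-\alpha}\big(1+\lambda\log p_\star(T)-p_\star(T)\big).$$
Since $\lambda\log u-u\le\lambda\log\lambda-\lambda$ for all $u>0$, this is at most $B(U_K(\alpha)T^{1-\alpha}+3)$.

**Step 5: the exact rule.** Round $\mu$ and every $\underline\mu(s)$ down to multiples of $1/T$. This changes the total regret by at most $1$. The rounded vectors satisfy (2) with $B'=B+T^{\alpha-1}$ in place of $B$.

Consider the game in which the adversary picks grid vectors satisfying these constraints, and the learner picks a map from observed prefixes to arms. The game is finite. The exact rule rounds its input and follows an optimal mixed strategy, acting arbitrarily on inputs outside the game.

By von Neumann's minimax theorem, the value of this game is the largest Bayes regret of a prior on the adversary's choices. Given a prior, let $\mathcal F_x$ be generated by the first $\lceil xT\rceil$ observations, and let $\theta=T^\alpha\mu/B'$. By (2), this model is admissible. Playing the largest posterior mean at each step has regret
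$$B'T^{1-\alpha}\int_0^1\Gamma(x)\,dx\le B'V_K(\alpha)T^{1-\alpha}\le BV_K(\alpha)T^{1-\alpha}+2 .$$
Adding the rounding error finishes the proof. ∎

## C Proof of Theorem 1

**Step 1: the upper bound.** We have $\sqrt\rho\,T/K=LT^{2\alpha}/\sqrt\rho\ge2$ and $\sqrt\rho\le1/4$. So $n\ge2$ and $4Kn\le T$, as screening requires.

Since $Kn\ge\sqrt\rho\,T/2$, we have $w_J\le\sqrt2\,\rho^{1/4}T^{-\alpha}$. Hence $B\le1+3\rho^{1/4}$, and
$$Kn\gamma_J\le(\sqrt\rho\,T)^{1-\alpha}+2Tw_J\lesssim\rho^{1/4}T^{1-\alpha}.$$

Condition on the first-phase draws, and suppose that $\xi$ holds. Then $A$ and all the vectors $\underline\mu(s)$ are fixed, and $A$ contains an optimal arm. By (5), for $s\le T$,
$$0\le\mu_i-\underline\mu_i(s)\le s^{-\alpha}+2w_J\le Bs^{-\alpha}.$$
So Proposition 1 applies. Stopping the rule after $T-T_0$ steps can only lower its regret. With Lemma 1,
$$\bar R_T\le1+cKn\gamma_J+B(vT^{1-\alpha}+3).$$
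Part (a) follows, since $v\le2$ and $\rho^{1/4}T^{1-\alpha}\ge1$.

**Step 2: from a model to bandit instances.** Take an admissible model. Add a common constant to all coordinates so that $-H\le\theta_i\le0$ for some $H$. Let $\underline\theta_i(x)$ be the minimum of $\theta_i$ on the current atom of $\mathcal F_x$. It is $\mathcal F_x$-measurable, nondecreasing in $x$, and lies in $[\theta_i-x^{-\alpha},\theta_i]$.

Put $\sigma=1/(T^\alpha+H)$. To each point of the probability space, attach the instance with Bernoulli rewards given by
$$\mu_i=1+\sigma\theta_i,\qquad \mu_i\tau_i(d)=1+\sigma\,\underline\theta_i\Big(\frac{d+1}T\Big)\quad(0\le d<T),\qquad\tau_i(T)=1 .$$
Then $\sigma T^\alpha\le\mu_i\le1$, and $\tau_i$ is a CDF. Assumption 1 holds because, for $d<T$,
$$1-\tau_i(d)\le\frac{\sigma T^\alpha(d+1)^{-\alpha}}{\mu_i}\le(d+1)^{-\alpha}.$$

**Step 3: the lower bound.** Describe a pull by $Z=D$ if $C=1$, and $Z=\infty$ otherwise. Before round $t$, the learner sees only indicators $\mathbf 1\{Z\le d\}$ with $d\le t-1$. For a pull of arm $i$, their joint law is determined by the numbers $\mu_i\tau_i(d)$, $d\le t-1$. These are $\mathcal F_{t/T}$-measurable.

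So, for any algorithm, the law of $I_t$ is the same for all instances in an atom of $\mathcal F_{t/T}$. Averaged over the instances, the regret of round $t$ is therefore at least $\sigma\Gamma(t/T)$.

The function $\Gamma$ takes values in $[0,H]$, and it is nonincreasing by Jensen's inequality. Hence
$$R_T^*(K,\alpha)\ge\frac{T\int_0^1\Gamma(x)\,dx-H}{T^\alpha+H}.$$

To get uniformity in $K$, fix $\varepsilon>0$ and choose $K_0$ with $V_{K_0}\ge\sup_KV_K-\varepsilon$. Use an $\varepsilon$-optimal model for each $K\le K_0$. For larger $K$, use the model for $K_0$ with duplicated coordinates. Only finitely many values of $H$ occur. Thus $R_T^*\ge(V_K-3\varepsilon)T^{1-\alpha}$ for all $K$ once $T$ is large. ∎

## D Proof of Theorem 2

**Step 1: upper bounds.** For fixed $K$, the two parts of Theorem 1 imply $V_K(\alpha)\le v$ for each applicable rule. So $V_K\le U_K$ always, and $V_K\le1-1/K$ when $K\le1+1/\alpha$.

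As $b\to\infty$, we have $\int_0^bG=b-4\sqrt b+O(\log b)$. For small $\lambda$, the expression in (4) is therefore
$$\frac1{1-\alpha}+\lambda\log K-\frac{4\sqrt{\alpha\lambda}}{1-\alpha}+O_\alpha\Big(\lambda\log\frac1\lambda\Big).$$
Taking $\lambda=4\alpha/((1-\alpha)\log K)^2$ gives the upper bound in (b).

**Step 2: ranking models.** Fix $1\ge x_2\ge\dots\ge x_K>0$, and rank the arms uniformly at random. The arm of rank $1$ has $\theta=0$. The arm of rank $j\ge2$ has $\theta=-x_j^{-\alpha}$. Let $\mathcal F_x$ reveal which arm has rank $j$, for every $j$ with $x_j<x$.

There are $k(x)=1+\#\{j\ge2:x_j\ge x\}$ unrevealed arms. Their values lie in $[-x^{-\alpha},0]$, so the model is admissible. They are exchangeable given $\mathcal F_x$, and better than the revealed arms. Consequently
$$\Gamma(x)=\frac1{k(x)}\sum_{j=2}^{k(x)}x_j^{-\alpha}=x^{-\alpha}-\frac1{k(x)}\Big(1+\alpha\int_x^1k(y)\,y^{-1-\alpha}\,dy\Big).\tag{10}$$
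The second form follows from $x^{-\alpha}-u^{-\alpha}=\alpha\int_x^uy^{-1-\alpha}dy$, applied with $u=1$ and with each $u=x_j$.

**Step 3: the threshold.** Take $x_K=y$ and all other $x_j=1$. Then
$$\int_0^1\Gamma=\frac{y^{1-\alpha}+(K-2)y}K+(1-y)\frac{K-2}{K-1}.$$
At $y=1$ this equals $1-1/K$, and its derivative there is
$$\frac{1-\alpha(K-1)}{K(K-1)}.$$
If $K>1+1/\alpha$, the derivative is negative, so some $y<1$ gives a strictly larger value. This proves (a).

**Step 4: many arms.** For large $K$, put
$$\beta=\frac{1-\alpha}2,\qquad\Lambda=\log\frac{K+1}{\log^2K},\qquad\kappa(x)=(K+1)e^{-\Lambda x^\beta}.$$
Choose $x_j=\max\{x\in[0,1]:\kappa(x)\ge j\}$. For $0<x\le1$, we then have $k(x)=\lfloor\kappa(x)\rfloor$ and $\kappa(x)\ge\log^2K$.

By concavity, $y^\beta-x^\beta\ge\beta y^{\beta-1}(y-x)$ for $x\le y$. Therefore
$$\int_0^y\frac{\kappa(y)}{\kappa(x)}\,dx\le\frac{y^{1-\beta}}{\beta\Lambda}.$$
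Integrating (10), and using $\int_0^1y^{-\alpha-\beta}dy=1/\beta$, we obtain
$$\frac1{1-\alpha}-\int_0^1\Gamma\le\frac1{1-\log^{-2}K}\Big(\frac1{\log^2K}+\frac\alpha{\beta^2\Lambda}\Big).$$
Since $\Lambda=\log K+O(\log\log K)$, this is the lower bound in (b). ∎

## E Proof of Theorem 3

The first inequality holds because instances without delays satisfy Assumption 1.

**Step 1: the algorithm.** Let $n$ be the smallest power of two with $n\ge(T/K)^{2/(2\alpha+1)}$. The hypothesis gives $n\ge2$ and $4Kn\le T$. Run screening with this $n$.

Let $\mathcal B$ be an undelayed algorithm for the surviving arms, with horizon $T$ and worst-case regret at most $R_T^\circ(K)+1$. Such an algorithm exists, since an algorithm for $K$ arms can be run on fewer by duplicating one.

After screening, keep a queue for each arm. When a second-phase pull becomes $n$ rounds old, append $C\mathbf 1\{D\le n\}$ to its arm's queue. In each round, serve the requests of $\mathcal B$ from the queues until it requests an arm whose queue is empty. Pull that arm.

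**Step 2: the regret.** Condition on the first-phase draws, on $\xi$. The algorithm $\mathcal B$ faces an ordinary bandit with means $\mu_i\tau_i(n)$. Its gaps $\Delta_i'$ satisfy $|\Delta_i'-\Delta_i|\le n^{-\alpha}$.

It is served at most $T$ times. Let $N_i'$ count its requests for arm $i$ when its run is extended to exactly $T$ steps on the same sample sequences. At the last real pull of $i$, the queue of $i$ is empty and at most $n$ pulls are pending, including this one. So $i$ is pulled at most $N_i'+n$ times in the second phase.

By Lemma 1, the expected regret of that phase is at most
$$Tn^{-\alpha}+\mathbb E\sum_{i\in A}\Delta_i'(N_i'+n)\le R_T^\circ(K)+1+2Tn^{-\alpha}+2Kn\gamma_J .$$
Screening adds $\lesssim Kn\gamma_J$, and $\xi^c$ adds at most $1$. Both $Tn^{-\alpha}$ and $Kn\gamma_J\le3K\sqrt{nL}$ are $\lesssim K\sqrt L\,(T/K)^{1/(2\alpha+1)}$. ∎

## F Proof of Theorem 4

Let $\varepsilon=T^{-\alpha}$ and $a\in[0,1)$. Consider the undelayed Bernoulli instance in which arm $1$ has mean $1-\varepsilon+a\varepsilon$ and all other arms have mean $1-\varepsilon$. Let $M_j$ be the expected number of pulls of arm $j$.

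Take an arm $j$ of mean $1-\varepsilon$. Replace it by an arm whose reward is always $1$, and whose delay is $T$ with probability $\varepsilon$ and $0$ otherwise. Assumption 1 holds, and the law of the observations is unchanged. Every other arm now has gap at least $(1-a)\varepsilon$. Hence
$$r\ge(1-a)(1-M_j/T).$$

For $a=0$, some arm has $M_j\le T/K$. This gives the first inequality.

For $a>0$, put $b=\sqrt{r_0/(K-1)}$. The undelayed regret is $a\varepsilon\sum_{j\ne1}M_j\le r_0T\varepsilon$. So some $j\ne1$ has $M_j/T\le b^2/a$, and
$$r\ge(1-a)(1-b^2/a).$$
If $b<1$, letting $a\downarrow b$ gives $r\ge(1-b)^2$. If $b\ge1$, there is nothing to prove. ∎

## G Proof of Theorem 5

Work on $\xi$. The hypothesis on $K$ gives $n\ge2$. Since $Kn\ge T/(8L)$, it also gives
$$w_J\lesssim T^{-\alpha}/L,\qquad\gamma_J\lesssim\sqrt L\,T^{-\alpha}.\tag{11}$$

**Step 1: the gap estimates.** We show by induction that
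$$|\hat\Delta_i^\ell-\Delta_i|\le\Delta_i/2+8\gamma_\ell .\tag{12}$$
This is clear for $\ell=0$. If it holds for $\ell-1$, then $\hat\Delta_i^{\ell-1}\le\frac32\Delta_i+12\gamma_\ell$, because $\gamma_{\ell-1}\le\sqrt2\,\gamma_\ell$. Hence
$$\sqrt{L/n_{\ell,i}}\le\sqrt{w_\ell(w_\ell+\hat\Delta_i^{\ell-1})}\le\frac{\hat\Delta_i^{\ell-1}}{12}+4w_\ell\le\frac{\Delta_i}8+\gamma_\ell+4w_\ell .$$
By (5), the estimate of $\mu_i$ in epoch $\ell$ has error at most $\Delta_i/8+3\gamma_\ell$. The largest estimate is thus within $3\gamma_\ell$ of $\mu^\star$, and (12) follows.

**Step 2: the first phase.** By (12), $\Delta_i\le2\hat\Delta_i^{\ell-1}+16\gamma_{\ell-1}$. Therefore
$$n_{\ell,i}\Delta_i\le1+2^\ell(2w_\ell+16\gamma_{\ell-1})\lesssim2^\ell\gamma_\ell .$$
The arm played in item 2 of the epoch has gap at most $16\gamma_{\ell-1}$. Summing over arms and epochs, the first phase costs $\lesssim Kn\gamma_J\lesssim T^{1-\alpha}/\sqrt L$.

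**Step 3: the greedy phase.** By (11) and (12),
$$L/n_{J,i}\lesssim w_J(\Delta_i+\gamma_J)\lesssim L^{-1/2}(\Delta_i+T^{-\alpha})^2 .$$
So $\sqrt{L/n_{J,i}}\le\zeta(\Delta_i+T^{-\alpha})$ with $\zeta=cL^{-1/4}$. For large $T$, we have $\zeta\le1/2$.

Suppose arm $i$ is pulled in the $s$-th remaining round. Comparing it with an optimal arm through (5) gives $(1-\zeta)\Delta_i\le s^{-\alpha}+2\zeta T^{-\alpha}$. Hence
$$\Delta_i\le(1+6\zeta)\,s^{-\alpha}.$$
Summing over $s\le T$ proves the first bound.

If $K=2$, let $s$ be the last step at which the suboptimal arm $i$ is pulled, if there is one. The greedy phase then costs at most $s\Delta_i\le(1+6\zeta)T^{1-\alpha}$, which proves the second bound. ∎
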